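\documentclass[pre,aps,10pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\de{\mathrm d}
\def\ii{\mathrm i}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\AAA{{\cal A}}
\def\CC{{\cal C}}
\def\FF{{\cal F}}
\def\HH{{\cal H}}
\def\KK{{\cal K}}
\def\XX{{\cal X}}
\def\bX{\mathbf X}
\def\bW{\mathbf W}
\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\bj{\mathbf j}
\def\sG{\mathsf G}
\def\sz{\mathsf z}
\DeclareMathOperator*{\Av}{Av}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{Stable control of disordered high-dimensional dynamics reduces to message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ noisy agents coupled by a quenched Gaussian tensor of any fixed order. The couplings need not be reciprocal, and they may enter both the equations of motion and the cost in a nonlinear way. A causal rule for choosing the controls is called stable if its output changes little when the couplings are slightly resampled. Lipschitz rules and normalized polynomials of bounded degree are stable. We prove that, for $N\to\infty$, the joint distribution of finitely many stable and delocalized outputs, of their local fields and of the noise is that of one effective agent in a self-consistent Gaussian environment. Conversely, every such distribution is approached by causal message passing. Under Lipschitz and growth assumptions, the least cost of a stable controller is therefore the value of a one-agent control problem, and it is approached in a time linear in the number of couplings. This covers controlled random neural networks and Urbani's model of disordered control at any coupling strength. In a convex regime of the latter the value is also the unrestricted optimum. The proof is a cavity argument and uses neither convexity nor an overlap gap.
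\end{abstract}

\maketitle

\section*{Introduction}

A stochastic control problem with $N$ degrees of freedom is solved, in principle, by a Hamilton-Jacobi-Bellman equation in $N$ dimensions. For large $N$ one would like to replace it by a problem for a single representative agent. If the cost is convex and the pair couplings satisfy $\sum_{ij}J_{ij}^2=o(N)$, little is lost by controlling the agents independently \cite{JL}. Spin glass couplings, of size $N^{-1/2}$, lie beyond this regime. Urbani \cite{U} studied them for walkers whose running cost contains a Sherrington-Kirkpatrick energy. He turned the optimal cost into a free energy by a Cole-Hopf transformation and, within a replica symmetric ansatz, obtained an effective agent in self-consistent Gaussian fields.

Two questions arise from this reduction. The first concerns systems whose \emph{dynamics} is disordered, such as random neural networks \cite{SCS}. Their uncontrolled motion is described by dynamical mean field theory \cite{SCS,BG}, and optimal control has recently been used to study rare paths in high-dimensional landscapes \cite{LRU}. But a controller who knows the couplings can correlate the state with them in ways that the free dynamics never does. One needs to know which correlations are possible.

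The second question is what can be computed. In static spin glasses, efficient algorithms reach a threshold energy which may differ from the ground state \cite{Su,Mo,AMS}. Huang and Sellke proved, through the branching overlap gap property, that Lipschitz algorithms cannot pass it \cite{HS,HS2}. Sharp results for Lipschitz algorithms are now known for projection pursuit, where the attainable distributions are characterized \cite{HSS}, and for random polynomial equations \cite{MS}. Sellke treated the larger class of stable algorithms, which contains polynomials of bounded degree, for the pure spherical model \cite{Se}. He also discussed the general expectation that message passing is optimal in unplanted mean field problems. In rank one estimation, Montanari and Wein reduced bounded degree polynomials to message passing, using the symmetry and convexity of that problem \cite{MW}. Each of these results concerns a particular static model.

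In this work we answer both questions for stable controllers and Gaussian couplings. Theorem~\ref{th:main} says that whatever a stable causal rule with delocalized outputs does to the joint distribution of states and local fields, message passing does as well. No objective function appears in the statement. It thus applies to interactions of odd order, to forces that are not gradients, and to costs that are nonlinear in the local fields. Theorem~\ref{th:cost} deduces the dimensional reduction for the optimal cost.

The limiting description of message passing itself is known. It is the state evolution of \cite{Bo,BLM,AMS}, and for matrices our effective space is essentially the one of \cite{Ya,JP}. What is new is that every stable rule fits in this space, even if it has no permutation symmetry and no iterative structure. We use the cavity method \cite{MPV}. The response of one coordinate of a polynomial to its own couplings consists of polynomial vectors of lower degree. A random sample of these vectors, in the spirit of row sampling for matrices \cite{FKV}, supplies the messages of the previous round.

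The model is defined in Section~\ref{sec:model}. Section~\ref{sec:structure} constructs the effective agent and states the results. Section~\ref{sec:cavity} contains the cavity argument, and Section~\ref{sec:cost} applies it to the optimal cost. We end with some open problems.

\section{A model of disordered dynamics under control}\label{sec:model}

For $X,Y\in\R^N$ we write $\langle X\rangle=N^{-1}\sum_iX_i$, $\langle X,Y\rangle=N^{-1}\sum_iX_iY_i$ and $\|X\|^2=\langle X,X\rangle$. Functions act on vectors coordinate by coordinate, and $\chi_M$ is the projection of $\R$ onto $[-M,M]$. Constants $C$ never depend on $N$.

Fix $p\ge2$. The couplings $G_\bj$, indexed by the tuples $\bj=(j_1,\dots,j_p)$ of distinct agents, are independent centered Gaussians of variance $N^{1-p}$. For a tuple of vectors $\bX=(X^1,\dots,X^p)$ and a slot $a\in\{1,\dots,p\}$, the \emph{local field} and the associated form are
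\beq
G_a(\bX)_i=\sum_{\bj:\,j_a=i}G_\bj\prod_{b\ne a}X^b_{j_b},\qquad G(\bX)=\langle X^a,G_a(\bX)\rangle .
\eeq
The field does not depend on $X^a$ and the form does not depend on $a$. Let $\|G\|$ be the supremum of $G(\bX)$ over unit vectors. By a net argument and Gaussian concentration, $\|G\|$ has bounded moments, and $\|G\|\le C$ with probability tending to one.

The agents start from $x(0)=0$ and obey
\beq\label{dyn}
\de x_i=\big[f(x_i,h_i)+u_i\big]\de t+\sigma\,\de B_i,\qquad h_i=\big(G_a(s(x),\dots,s(x))_i\big)_{a\le p}\in\R^p,
\eeq
where the $B_i$ are independent Brownian motions and $\sigma\ge0$. The realized cost per agent is
\beq\label{cost}
\CC_N=\int_0^T\Big\langle\frac12u^2+L(x,h)\Big\rangle\de t+\big\langle\phi(x(T),h(T))\big\rangle .
\eeq
We work under either of two assumptions.
\begin{itemize}
\item[(A)] The function $f$ is Lipschitz, and $s$ is bounded and Lipschitz. Moreover $L(v)\ge-C(1+|v|)$ and $|L(v)-L(v')|\le C(1+|v|+|v'|)|v-v'|$, and $\phi$ satisfies the same bounds.
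\item[(B)] We have $f=0$, $s(x)=x$, $L(x,h)=\nu(x)+Jxh^1/\sqrt2$ and $\phi=\phi(x)$. Here $\nu$ and $\phi$ are polynomials bounded below, and $\deg\nu>p$.
\end{itemize}
Case (A) with $p=2$, $s=\tanh$ and $f=-x+gh^1$ is the network of \cite{SCS}, at any gain $g$, with for instance a quadratic tracking cost. A combination of $h^1$ and $h^2$ gives any degree of reciprocity, and $\sum_ah^a$ is the gradient of the $p$-spin energy at $s(x)$. Case (B) with $p=2$ and $\sigma=1$ is the model of \cite{U}, with $J_{ij}=J(G_{ij}+G_{ji})/\sqrt2$.

From now on a \emph{vector} is a sequence, indexed by $N$, of measurable functions $X(G,U,B)\in\R^N$, where $U$ is an independent random seed. It is \emph{known at time $t$} if it depends on $B$ only through $B|_{[0,t]}$. Let $G^\rho=\rho G+\sqrt{1-\rho^2}\,G'$, with $G'$ an independent copy of $G$. We call $X$ \emph{stable} if
\beq\label{stable}
\lim_{\rho\uparrow1}\limsup_{N\to\infty}\PP\big(\|X(G^\rho,U,B)-X(G,U,B)\|>\epsilon\big)=0\qquad\text{for all }\epsilon>0,
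\eeq
and \emph{delocalized} if $\lim_{M\to\infty}\limsup_N\E\|X-\chi_M(X)\|^2=0$. No regularity in $U$ or $B$ is required.

A polynomial in $G$ of degree $D$ has mean square displacement at most $2(1-\rho^D)\E\|X\|^2$. It is therefore stable when $D$ and $\E\|X\|^2$ are bounded. The Lipschitz algorithms of \cite{HS} are stable too: their Jacobian has rank at most $N$ and bounded norm, so the Hermite expansion bounds the same quantity by $C(1-\rho)$.

A \emph{message passing vector} is built from independent standard Gaussian vectors $U_1,U_2,\dots$ and from vectors $B(r)$ by a finite list of operations that does not depend on $N$. Each operation either applies a Lipschitz function coordinatewise to earlier vectors, or takes a local field of earlier vectors. Such a vector costs $O(N^p)$ operations and function evaluations. It is stable because $\|G^\rho-G\|\le C\sqrt{1-\rho}$ with probability tending to one.

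A \emph{controller} is a process $u$, square integrable in time, whose restriction to $[0,t]$ is known at time $t$. It is stable if $\int_0^tu$ is stable for each $t$. A message passing controller is constant on the intervals of a fixed grid, and its values are message passing vectors known at the left endpoints.

\section{The structure of the reduction}\label{sec:structure}

We shall replace $\R^N$ by the space $L^2$ of one agent, and $G$ by a deterministic form on that space.

For a real Hilbert space $\HH$ put $\KK(\HH)=\bigoplus_{a=1}^p\HH^{\otimes(p-1)}$. An \emph{isonormal process} $z$ on $\KK(\HH)$ is a linear isometry into a space of centered, jointly Gaussian variables. We write $z_a(\bx)$ for its value on the element $\bigotimes_{b\ne a}x^b$ of the $a$-th summand, so that
\beq\label{cov}
\E\,z_a(\bx)z_c(\bw)=\delta_{ac}\prod_{b\ne a}\langle x^b,w^b\rangle .
\eeq

The effective agent has a Brownian motion $\beta$ and countably many independent Gaussian seeds. They generate a $\sigma$-field $\AAA_0$. Given $\AAA_n$, extend an isonormal process $\sz$ to $\KK(L^2(\AAA_n))$ by assigning fresh independent Gaussians to an orthonormal basis of the new directions. Let $\AAA_{n+1}$ be generated by $\AAA_n$ and these Gaussians. With $L^2=L^2(\bigvee_n\AAA_n)$, we obtain an isonormal process $\sz$ on $\KK(L^2)$ that is independent of $\AAA_0$ and takes its values in $L^2$ itself. Define
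\beq\label{Ginf}
\sG(\bx)=\sum_{a=1}^p\E\big[x^a\,\sz_a(\bx)\big],\qquad \bx\in(L^2)^p .
\eeq
This multilinear form has norm at most $p$. Its local fields $\sG_a(\bx)\in L^2$ are defined by requiring $\sG(\bx)=\E[x^a\,\sG_a(\bx)]$ for all $x^a$.

To see what they are, suppose that each $x^c$ is a polynomial $\psi_c$ in seeds, in values of $\beta$ and in fields $\sz_{a_l}(\bw_l)$. Let $\partial_l$ be the derivative in the $l$-th field. Gaussian integration by parts gives
\beq\label{onsager}
\sG_a(\bx)=\sz_a(\bx)+\sum_{l:\,a_l\ne a}\kappa_l\,w_l^a,\qquad \kappa_l=\E[\partial_l\psi_{a_l}]\prod_{b\ne a,a_l}\E[x^bw_l^b].
\eeq
The local field is thus a Gaussian cavity field plus an Onsager reaction.

Let $\FF_t$ be the smallest complete $\sigma$-field for which the seeds and $\beta|_{[0,t]}$ are measurable, and $\sz$ maps $\KK(L^2(\FF_t))$ into $L^2(\FF_t)$. If the $x^b$ are $\FF_t$-measurable, so is $\sG_a(\bx)$. Indeed, a field with one argument orthogonal to $L^2(\FF_t)$ is independent of $\FF_t$, so Eq.~\eqref{Ginf} vanishes when $x^a\perp L^2(\FF_t)$.

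The \emph{profile} of vectors $X^1,\dots,X^d$ is the empirical distribution, over $i$, of
\beq
\Big(B_i,\ (X_i^k)_{k\le d},\ (G_a(\bX)_i)_{a,\bX}\Big),
\eeq
where $\bX$ runs over all $p$-tuples from the list. It is a random probability measure on the product of $C[0,T]$ and a Euclidean space. The profile of $x^1,\dots,x^d\in L^2$ is the law of $(\beta,(x^k),(\sG_a(\bx)))$.

\begin{theorem}\label{th:main}
Fix $t_1,\dots,t_d\in[0,T]$.
\begin{itemize}
\item[(i)] Let $X^k$ be stable, delocalized and known at time $t_k$, for $k\le d$. Their profiles are tight for the weak topology. Every subsequential limit in distribution is almost surely the profile of some variables $x^k\in L^2(\FF_{t_k})$.
\item[(ii)] Let $x^k\in L^2(\FF_{t_k})$ and $\epsilon>0$. There are message passing vectors $X^k$, known at time $t_k$, whose profile is within Wasserstein distance $W_2\le\epsilon$ of the profile of the $x^k$, with probability tending to one.
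\end{itemize}
\end{theorem}

The effective control problem has the same form as the original one. For a square integrable control $u$ adapted to $\FF_t$, let
\beq\label{effdyn}
\de x=\big[f(x,h)+u\big]\de t+\sigma\,\de\beta,\qquad h^a(t)=\sG_a\big(s(x(t)),\dots,s(x(t))\big),\qquad x(0)=0.
\eeq
The drift is a Lipschitz map of $L^2$ that preserves each $L^2(\FF_t)$. Hence there is a unique solution, and it is adapted. Put
\beq\label{rstar}
r_*=\inf_u\ \E\Big[\int_0^T\Big(\frac12u^2+L(x,h)\Big)\de t+\phi(x(T),h(T))\Big].
\eeq

\begin{theorem}\label{th:cost}
Assume (A) or (B), and let $\epsilon>0$.
\begin{itemize}
\item[(i)] Every stable controller satisfies $\PP(\CC_N\le r_*-\epsilon)\to0$ and $\liminf_N\E\,\CC_N\ge r_*$.
\item[(ii)] Some message passing controller satisfies $\limsup_N\E\,\CC_N\le r_*+\epsilon$.
\item[(iii)] In case (B) with $p=2$, $\phi$ convex and $\inf\nu''>2|J|$, the infimum of $\E\,\CC_N$ over all controllers converges to $r_*$.
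\end{itemize}
\end{theorem}

As in \cite{U}, the agent feels a Gaussian field whose covariance is fixed by its own two-point function. It may also query the fields of auxiliary variables, and it shapes the reaction in Eq.~\eqref{onsager} by responding to the answers. In the network of \cite{SCS}, a controller that only uses fields of slot $1$ creates no reaction in $h^1$, which is then Gaussian as in the usual dynamical mean field theory. The reaction appears when the controller uses the transposed couplings.

\section{The cavity approach}\label{sec:cavity}

\subsection{Cavity fields}

Let $\E_G$ be the expectation over $G$ alone. A vector is \emph{tame} if it is a polynomial in $G$ of degree bounded in $N$, with coefficients depending on $(U,B)$, and $\sup_{N,i}\E|X_i|^q<\infty$ for all $q$. We use Gaussian hypercontractivity \cite{Ja}: on scalar or Hilbert valued polynomials of bounded degree, each $L^q$ norm is bounded by a constant times the $L^2$ norm. For any polynomial vector $Y$ of bounded degree, the cutoff
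\beq
([Y]_M)_i=Y_i\,\mathbf 1\{\E_GY_i^2\le M\}
\eeq
is therefore tame. It is known whenever $Y$ is.

Let $X^{(i)}$ be the average of $X$ over all the couplings that involve agent $i$, and let $\partial_\bj=\partial/\partial G_\bj$. For tame vectors define the \emph{cavity field} and the \emph{response}
\beq
Z_a(\bX)_i=\sum_{\bj:\,j_a=i}G_\bj\prod_{b\ne a}X^{b,(i)}_{j_b},\qquad
R_a[Y](\bX)_i=N^{1-p}\sum_{\bj:\,j_a=i}\partial_\bj Y_i\prod_{b\ne a}X^b_{j_b}.
\eeq
Given everything but the couplings of agent $i$, the variable $Z_a(\bX)_i$ is Gaussian with variance at most $\prod_{b\ne a}\|X^{b,(i)}\|^2$. So $Z_a(\bX)$ is tame. It is known whenever its arguments are.

\begin{lemma}\label{lem:ibp}
Let $\bX,\bW_1,\dots,\bW_m$ be tuples of tame vectors and let $Y^1,\dots,Y^n$ be tame. Let $\psi\in C^1(\R^{m+n})$ and its gradient grow at most polynomially, and evaluate them at $(Z_{a_1}(\bW_1),\dots,Z_{a_m}(\bW_m),Y^1,\dots,Y^n)$. Then, up to errors that vanish in $L^1$,
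\begin{align}
\langle\psi,Z_a(\bX)\rangle&\simeq\sum_{l:\,a_l=a}\langle\partial_l\psi\rangle\prod_{b\ne a}\langle X^b,W_l^b\rangle+\sum_{k\le n}\big\langle\partial_{m+k}\psi,R_a[Y^k](\bX)\big\rangle,\label{stein}\\
G(\bX)&\simeq\sum_{a=1}^p\langle X^a,Z_a(\bX)\rangle.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
Write $\Av_\bj=N^{-p}\sum_\bj$ and $G=N^{(1-p)/2}g$. If $Y$ is tame of degree $D$, its Hermite expansion gives
\beq\label{influence}
\Av_\bj\E(\partial_\bj Y_{j_a})^2\le D\,\E\|Y\|^2,\qquad \sum_i\E\|Y-Y^{(i)}\|^2\le pD\,\E\|Y\|^2 .
\eeq
The second bound holds because a Hermite monomial involves at most $pD$ agents. Interpolating with the higher moments, we get
\beq\label{small}
N^{-2}\sum_{i,j}\E\big|Y_j-Y_j^{(i)}\big|^q\to0\qquad\text{for every }q\ge1.
\eeq

Two integrations by parts give the usual bound for the Gaussian divergence,
\[
\E\Big(\sum_\bj\big(g_\bj F_\bj-\partial F_\bj/\partial g_\bj\big)\Big)^2\le\sum_\bj\E\big(F_\bj^2+|\nabla_gF_\bj|^2\big).
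\]
If the terms on the right are uniformly bounded, it follows that
\beq\label{div}
\frac1N\sum_\bj G_\bj F_\bj=\Av_\bj\partial_\bj F_\bj+O_{L^2}(N^{-1/2}).
\eeq
This applies to both choices of $F_\bj$ below, since $|\nabla_gY_i|$ has bounded moments for tame $Y$, by hypercontractivity.

First take $F_\bj=\psi_i\prod_{b\ne a}X^{b,(i)}_{j_b}$ with $i=j_a$. The left side of Eq.~\eqref{div} is $\langle\psi,Z_a(\bX)\rangle$. The derivative acts only on $\psi_i$, and since the entries of $\bj$ are distinct,
\[
\partial_\bj Z_c(\bW)_i=\delta_{ac}\prod_{b\ne a}W^{b,(i)}_{j_b}.
\]
By H\"older's inequality and Eqs.~\eqref{influence} and \eqref{small}, we may drop the superscripts $(i)$ in the resulting average. In the terms that come from the cavity fields we may also restore the tuples with repeated entries, which are a fraction $O(1/N)$. This gives Eq.~\eqref{stein}.

Next take $F_\bj=\prod_bX^b_{j_b}$. We obtain $G(\bX)\simeq\sum_a\langle R_a[X^a](\bX)\rangle$. By Eq.~\eqref{stein} with $\psi=X^a$, the $a$-th term is asymptotic to $\langle X^a,Z_a(\bX)\rangle$.
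\end{proof}

Take now a countable family of tame vectors. Form the joint empirical distribution of $B$, of these vectors and of all their cavity fields. It is tight, and we let $\Pi$ be a subsequential limit in distribution. Empirical averages of continuous functions of polynomial growth converge jointly with it, because all moments are bounded. We denote the coordinates under $\Pi$ by $\beta$, $x$ and $z_a(\bx)$. Let $\HH$ be the closed span of the $x$'s in $L^2(\Pi)$.

\begin{lemma}\label{lem:gauss}
Almost surely, the variables $z_a(\bx)$ extend under $\Pi$ to an isonormal process on $\KK(\HH)$. It is independent of the collection formed by $\beta$ and the members of the family that do not depend on $G$.
\end{lemma}

\begin{proof}
Vectors that do not depend on $G$ have no response. Let $\Theta$ be a linear combination of their coordinates and of values of $\beta$. For finitely many fields $z_l$ put $\varphi(\gamma)=\E_\Pi\exp(\ii\Theta+\ii\sum_l\gamma_lz_l)$. Eq.~\eqref{stein} gives $\nabla\varphi=-Q\gamma\,\varphi$, where $Q$ is the matrix in Eq.~\eqref{cov}. This holds almost surely for rational coefficients and times, and then for all of them by continuity. Hence $\varphi(\gamma)=\varphi(0)e^{-\gamma\cdot Q\gamma/2}$.
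\end{proof}

\subsection{Sampling the response}

Lemma~\ref{lem:gauss} does not prevent a vector from depending on its own cavity field. To exclude such circular dependence we must find the directions to which a vector responds.

Let $Y$ be tame and fix two slots $a\ne c$. Freeze all the entries of $\bj$ except $j_c$, and call $\bj'$ the frozen part. The corresponding \emph{slice} is the vector
\beq
V_{\bj'}=\big(\partial_\bj Y_{j_a}\big)_{j_c\le N},
\eeq
set to zero where $\bj$ has a repeated entry. A \emph{sample at cutoff $M$} consists of $K=M^3$ vectors $V_k=[V_{\bj'_k}]_M$. The indices $\bj'_k$ are fresh, independent and uniform in $\{1,\dots,N\}^{p-1}$, and we add them to the seed. Each $V_k$ is tame, is known whenever $Y$ is, and has smaller degree than $Y$. By Eq.~\eqref{influence}, $\E\|V_k\|^2\le C$ uniformly in $M$.

\begin{lemma}\label{lem:sample}
Let $\bX$ be a tuple of tame vectors, which may depend on the sample, and let $|\varphi_i|\le1$ for all $i$. Then
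\beq\label{sample}
\big|\langle\varphi,R_a[Y](\bX)\rangle\big|\le\Big(\frac1K\sum_{k\le K}\langle V_k,X^c\rangle^2\Big)^{1/2}\prod_{b\ne a,c}\|X^b\|+e,\qquad \E\,e\le CM^{-1/4},
\eeq
where $C$ depends only on $p$ and on the degree and moment bounds of $Y$ and $\bX$.
\end{lemma}

\begin{proof}
We have
\[
\langle\varphi,R_a[Y](\bX)\rangle=\Av_{\bj'}\ \varphi_{j_a}\langle V_{\bj'},X^c\rangle\prod_{b\ne a,c}X^b_{j_b}.
\]
By Eq.~\eqref{influence}, $\Av_\bj\PP(\E_G(\partial_\bj Y_{j_a})^2>M)\le C/M$. H\"older's inequality with exponents $2,4,4$ shows that replacing $V_{\bj'}$ by $[V_{\bj'}]_M$ costs at most $CM^{-1/4}$ in $L^1$. After this replacement, the Cauchy-Schwarz inequality gives the bound
\[
\Big(\Av_{\bj'}\langle[V_{\bj'}]_M,X^c\rangle^2\Big)^{1/2}\prod_{b\ne a,c}\|X^b\|.
\]
Let $S=\Av_{\bj'}[V_{\bj'}]_M^{\otimes2}-K^{-1}\sum_kV_k^{\otimes2}$. Since the indices are independent, its Hilbert-Schmidt norm satisfies $\E\|S\|^2\le\E\|V_1\|^4/K\le C/M$. Replacing the full average by the sample average costs at most $\|S\|^{1/2}\prod_{b\ne a}\|X^b\|$, whatever $\bX$ is. This has mean at most $CM^{-1/4}$.
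\end{proof}

\subsection{The limiting distribution}

We start the proof of Theorem~\ref{th:main}(i). If $X$ is stable with bounded coordinates, Eq.~\eqref{stable} also holds in mean square. Its Hermite truncation $X_{\le D}$ in the variables $G$ is tame, and
\[
\E\|X(G^\rho)-X(G)\|^2\ge2(1-\rho^{D})\,\E\|X-X_{\le D}\|^2 .
\]
Apply this to $\chi_M(X^k)$, choosing first $M$, then $\rho$, then $D$. We obtain tame \emph{approximants} $X^{k,m}$, known at time $t_k$, with
\beq\label{approx}
\limsup_N\E\|X^k-X^{k,m}\|^2\le4^{-m}.
\eeq

We build a countable family $\XX$ of tame vectors. It contains the approximants. For each tuple $\bX$ of approximants it contains $Z_a(\bX)$ and $[G_a(\bX)]_M$, for all $a$ and all integers $M$. We then close it under rational linear combinations, and under taking one sample for each member, each pair of slots and each integer cutoff.

Each member receives a \emph{level} $(t,D)$, where $t\in\{t_1,\dots,t_d\}$ is a time at which it is known and $D$ bounds its degree. The samples of a member of level $(t,D)$ receive the level $(t,D-1)$. Members with $D=0$ have no response and need no sample. We order the levels lexicographically, which is a well-ordering.

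Form the joint empirical distribution as before, adding as coordinates the $X^k$, their local fields, and the local fields of the approximants. The added vectors have tight norms, so tightness persists. Any limit of the profiles is, along a further subsequence, a marginal of a limit $\Pi$. We write $y_a(\bx)$ for the coordinate that corresponds to $G_a(\bX)$. Let $\HH_{<\lambda}$ be the closed span in $L^2(\Pi)$ of the members of level below $\lambda$, and put $\KK_{<\lambda}=\KK(\HH_{<\lambda})$.

\begin{lemma}\label{lem:limit}
Almost surely, $\Pi$ has the following properties.
\begin{itemize}
\item[(a)] The path $\beta$ is Brownian. Its increments after $t_k$ are independent of the collection formed by $\beta|_{[0,t_k]}$ and all coordinates known at time $t_k$.
\item[(b)] For each level $\lambda$, the restriction of $z$ to $\KK_{<\lambda}^\perp$ is independent of the collection formed by $\beta$, the members of level at most $\lambda$, and $z|_{\KK_{<\lambda}}$.
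\item[(c)] If $\bx$ is a tuple of approximants, then $z_a(\bx)$ and $y_a(\bx)$ belong to $\HH$. If $\bx'$ is obtained from $\bx$ by putting a member $w$ in slot $a$, then $\E_\Pi[w\,y_a(\bx)]=\sum_c\E_\Pi[x'^c z_c(\bx')]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $G$, the seed and $B|_{[0,t_k]}$, the later increments of the $B_i$ are independent Brownian motions. The claim follows from the law of large numbers, applied to a countable determining family of test functions.

(b) Let $\Theta$ be a rational combination $\sum_l\alpha_lw_l$ of members of level at most $\lambda$, plus a rational combination of values of $\beta$ at rational times. Let $\tau'$ be a rational combination of tensor products of members. For $\tau\in\KK(\HH)$ put
\beq
\Delta(\tau)=\E_\Pi\big[z(\tau)e^{\ii\Theta+\ii z(\tau')}\big]-\ii\langle\tau,\tau'\rangle\,\E_\Pi\big[e^{\ii\Theta+\ii z(\tau')}\big].
\eeq
By Lemma~\ref{lem:gauss} this is a continuous linear functional.

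Take $\tau=\bigotimes_{b\ne a}x^b$ in the $a$-th summand, with each $x^b$ a member, and fix $c\ne a$. By Eq.~\eqref{stein}, the version of $\Delta(\tau)$ at finite $N$ is asymptotic to the sum of the response terms of the $w_l$. Bound each of them by Lemma~\ref{lem:sample} and let $N\to\infty$, using Fatou's lemma. The sampled slices $v_{l,k}$ of $w_l$ lie in $\HH_{<\lambda}$. If $P$ is the projection onto that space, then $|\langle v_{l,k},x^c\rangle|\le\|v_{l,k}\|\,\|Px^c\|$. We obtain
\[
|\Delta(\tau)|\le\Gamma_M\|Px^c\|\prod_{b\ne a,c}\|x^b\|+e_M,\qquad
\Gamma_M=\sum_l|\alpha_l|\Big(\frac1K\sum_{k\le K}\|v_{l,k}\|^2\Big)^{1/2}.
\]
Here $\E\,e_M\le C_\tau M^{-1/4}$, while $\Gamma_M$ does not depend on the $x^b$ and has mean bounded in $M$. Along $M=16^m$ we have, almost surely, $e_M\to0$ and $\Gamma=\liminf\Gamma_M<\infty$. Thus, simultaneously for all tuples of members,
\beq\label{key}
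|\Delta(\tau)|\le\Gamma\,\|Px^c\|\prod_{b\ne a,c}\|x^b\|.
\eeq
The members are dense in $\HH$, so Eq.~\eqref{key} holds for all $x^b\in\HH$. The products with at least one factor orthogonal to $\HH_{<\lambda}$ span a dense subspace of $\KK_{<\lambda}^\perp$. Hence $\Delta$ vanishes on $\KK_{<\lambda}^\perp$.

By continuity this remains true for real coefficients, all times and all $\tau'\in\KK(\HH)$. Take $\tau\perp\KK_{<\lambda}$ and $\tau'=\tau_0+\theta\tau$ with $\tau_0\in\KK_{<\lambda}$. Then $\Delta(\tau)=0$ is a differential equation in $\theta$, whose solution gives
\[
\E_\Pi\,e^{\ii\Theta+\ii z(\tau_0)+\ii z(\tau)}=e^{-\|\tau\|^2/2}\,\E_\Pi\,e^{\ii\Theta+\ii z(\tau_0)}.
\]
This is the stated independence.

(c) The vector $Z_a(\bX)$ is a member. Since $\E\|G_a(\bX)\|^2\le C$, the variable $y=y_a(\bx)$ is in $L^2(\Pi)$. The coordinate $y_M$ of $[G_a(\bX)]_M$ equals $y$ or $0$, and $\E\,\Pi(y_M\ne y)\le C/M$. So almost surely $y_M\to y$ in $L^2(\Pi)$ along $M=2^m$, and $y\in\HH$. The identity is the limit of Eq.~\eqref{energy}. Its left side converges because $\E\langle|W\,G_a(\bX)|^{3/2}\rangle$ is bounded for tame $W$.
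\end{proof}

\subsection{Reconstruction by the effective agent}

Fix a realization of $\Pi$ with these properties. We construct a copy $\hat x\in L^2$ of each member $x$, by induction on the level. We reserve one seed of the effective agent for each level, and use hats for the spaces generated by the copies. The induction hypothesis at $\lambda$ has two parts.
\begin{itemize}
\item The joint law of $\beta$, the copies of level below $\lambda$ and their fields $\sz$ equals the corresponding law under $\Pi$.
\item Each copy of level $\mu=(t,D)<\lambda$ is $\FF_t$-measurable. It is a function of $\beta$, of the seeds of level at most $\mu$, and of $\sz|_{\hat\KK_{<\mu}}$.
\end{itemize}
This holds at the first level. It passes to limit levels because a law is determined by its finite-dimensional marginals.

Assume it at $\lambda=(t,D)$. Consider the conditional law under $\Pi$ of the members of level $\lambda$, given $\beta$, the lower members and $z|_{\KK_{<\lambda}}$. All these members and fields are known at time $t$. By Lemma~\ref{lem:limit}(a), the conditional law depends on $\beta$ only through $\beta|_{[0,t]}$. Evaluate it at the copies already built, and sample from it with the seed of level $\lambda$. That seed is independent of $\beta$, of $\sz$ and of the other seeds. The new copies are therefore $\FF_t$-measurable and have the correct joint law with the earlier variables.

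In particular $x\mapsto\hat x$ is an isometry up to level $\lambda$, and it identifies $\KK_{\le\lambda}$ with $\hat\KK_{\le\lambda}$. It remains to add the fields indexed by $\KK_{\le\lambda}\ominus\KK_{<\lambda}$. Under $\Pi$ they are isonormal and independent of all the variables matched so far, by Lemma~\ref{lem:limit}(b). The same is true for the effective agent, because those variables are functions of $\beta$, of the seeds and of $\sz|_{\hat\KK_{<\lambda}}$. This completes the induction.

We now identify the local fields. The copying map extends to an isometry $\HH\to\hat\HH$ that preserves joint laws. Let $\bx$ be a tuple of approximants and let $\hat y$ be the copy of $y_a(\bx)$. By Lemma~\ref{lem:limit}(c) and Eq.~\eqref{Ginf}, $\hat y$ is the projection of $\sG_a(\hat\bx)$ onto $\hat\HH$.

We claim that $\sG_a(\hat\bx)$ already lies in $\hat\HH$. Put any $w\perp\hat\HH$ in slot $a$ of Eq.~\eqref{Ginf}. The $a$-th term vanishes because $\sz_a(\hat\bx)\in\hat\HH$. Each other term contains a field indexed by a tensor orthogonal to $\KK(\hat\HH)$. That field is independent of all the copies, so the term vanishes too. Hence $\hat y=\sG_a(\hat\bx)$.

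Finally, use Eq.~\eqref{approx}, the bound on $\|G\|$ and Fatou's lemma. Almost surely, along a subsequence of $m$, the approximants and their local fields converge in $L^2(\Pi)$ to the coordinates of the $X^k$ and of their local fields. The copies $\hat x^{k,m}$ then converge in $L^2(\FF_{t_k})$. Since $\sG$ is continuous, their limits have the required profile. This proves Theorem~\ref{th:main}(i).

\subsection{Realization by message passing}

We prove Theorem~\ref{th:main}(ii). A \emph{program} is a finite expression built from seeds and values of the noise by taking polynomials and fields. It can be evaluated on the effective agent, using $\sz_a$. It can also be evaluated at size $N$, using $U_k$, $B(r)$ and $Z_a$, and it then gives a tame vector.

Programs that use the noise up to time $t$ are dense in $L^2(\FF_t)$. Indeed, they are the polynomials in a jointly Gaussian family, so their closure is the $L^2$ space of that family. This space is closed under $\sz$ by continuity, and we conclude by the minimality of $\FF_t$. Since $\sG$ is continuous, we may assume that the $x^k$ are programs.

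The joint empirical distribution of $B$ and finitely many programs converges in probability, with all moments, to its effective counterpart. To see this, note that by Lemma~\ref{lem:gauss} the fields are, in any limit, Gaussian and independent of the seeds and the noise. Their covariance \eqref{cov} is then determined by induction on the depth of the expressions.

Let $\bX$ be a tuple of programs. With the coefficients of Eq.~\eqref{onsager}, put
\beq\label{residual}
E=G_a(\bX)-Z_a(\bX)-\sum_{l:\,a_l\ne a}\kappa_lW_l^a .
\eeq
Place any tame $W$ in slot $a$ of Eq.~\eqref{energy}, and apply Eq.~\eqref{stein} to the terms of the other slots. Seeds and noise have no response, so we get $\langle W,E\rangle\to0$ in probability. The vector $E$ is itself tame. Indeed $\E E_i^2=\E\|E\|^2\le C$ by exchangeability, and $E_i$ is a polynomial of bounded degree in Gaussian variables. Taking $W=E$ gives $\|E\|\to0$. The profiles of programs therefore converge in $W_2$, in probability.

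It remains to approximate each program by a message passing vector known at the same time, within any fixed distance and with probability tending to one. We argue by induction on the expression. A polynomial can be composed with $\chi_M$ in each argument. This makes it Lipschitz, and changes the vector little because the empirical moments converge. A cavity field can be replaced by $G_a(\bX)-\sum_l\kappa_lW_l^a$, which involves only earlier programs. Errors in the arguments of $G_a$ are controlled by $\|G\|\le C$. This completes the proof of Theorem~\ref{th:main}.

\section{The optimal cost}\label{sec:cost}

We prove Theorem~\ref{th:cost}. The deterministic estimates below hold both in $L^2$ and in $\R^N$, and $\CC$ denotes the cost in either space. In $\R^N$ we fix a time step $\delta=T/n$ and work on an event of probability tending to one. On it $\|G\|\le C$, $\|B(t)-B(t')\|^2\le2\delta$ for $|t-t'|\le\delta$, and the required empirical moments of $\sup_t|B_i(t)|$ are bounded.

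\subsection{Disordered dynamics}

Assume (A) and put $A=\int_0^T\|u\|^2\de t$. We have $\|h\|\le C$ and, by Gronwall's lemma, $\|x\|\le C(1+\sqrt A)$. Therefore $\CC\ge A/2-C(1+\sqrt A)$. So $r_*$ is finite, and an upper bound on the cost gives one on $A$.

Given $v^k$ known at time $k\delta$, define $x^0=0$ and
\beq\label{euler}
x^{k+1}=x^k+\delta\big[f(x^k,h^k)+v^k\big]+\sigma\big[B((k+1)\delta)-B(k\delta)\big],
\eeq
where $h^k$ now denotes the collection of local fields of $s(x^k)$. Let $\CC^\delta(v)$ be the corresponding Riemann sum for Eq.~\eqref{cost}. The control equal to $v^k$ on $[k\delta,(k+1)\delta)$ has cost $\CC^\delta(v)+O(\sqrt\delta)$, with a constant that depends only on a bound for $A$.

Conversely, given $u$, take $v^0=0$ and let $v^k$ be the average of $u$ over $[(k-1)\delta,k\delta]$. This does not increase $A$, and it changes $\int_0^tu$ by at most $\sqrt{2\delta A}$ in norm. Gronwall's lemma gives
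\beq\label{disc}
\CC^\delta(v)\le\CC(u)+C_A\sqrt\delta .
\eeq

\emph{Lower bound.} Suppose that a stable controller has $\CC_N\le r$ with probability bounded away from zero along a subsequence. The vectors $v^k$ are stable, and so are the $x^k$, by induction in Eq.~\eqref{euler}. Apply Theorem~\ref{th:main}(i) to the bounded vectors $\arctan v^k$ and $s(x^k)$. By Skorokhod's representation we can select a sequence of realizations with two properties. They satisfy $\CC_N\le r$ and the estimates above, and their profiles converge to the profile of adapted variables of the effective agent.

Along this sequence $v^k$, $h^k$ and $x^k$ have bounded second moments. In particular no mass of $v^k$ escapes to infinity. The states $x^k$ are continuous functions of the coordinates of $B$, $v$ and $h$, so Eq.~\eqref{euler} and the relation between $x^k$ and $s(x^k)$ pass to the limit. The limit is thus the Euler scheme of the effective agent for some $v^k\in L^2(\FF_{k\delta})$.

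The negative parts of $L$ and $\phi$ grow at most linearly and are uniformly integrable. By Fatou's lemma and Eq.~\eqref{disc}, the effective discrete cost is at most $r+C\sqrt\delta$. Hence $r_*\le r+C\sqrt\delta$, where $C$ depends on $r$ but not on $\delta$. Letting $\delta\to0$ proves the bound in probability. The bound in expectation follows, because the negative part of $\CC_N$ is at most a polynomial in $\|G\|$ and $\sup_t\|B(t)\|$.

\emph{Upper bound.} Take a nearly optimal effective control and discretize it as in Eq.~\eqref{disc}. Apply Theorem~\ref{th:main}(ii), with accuracy $\eta$, to the variables $v^k$ and $s(x^k)$. This gives message passing vectors $V^k$ and $S^k$. Run Eq.~\eqref{euler} with the controls $V^k$ and with the local fields of the $S^k$, and call the result $\tilde x^k$.

Closeness of the profiles gives $\|S^k-s(\tilde x^k)\|\le C_\delta\eta$. By induction on $k$, the true Euler states for the controls $V^k$ are within $C_\delta\eta$ of $\tilde x^k$. Their discrete cost is then within $C_\delta\eta$ of the effective one. Choose $\delta$ and then $\eta$ small. The controller with values $V^k$ has $\CC_N\le r_*+\epsilon$ with probability tending to one. Its cost has bounded moments, which proves (ii).

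\subsection{Disordered running cost}

Assume (B) and put $y(t)=\int_0^tu$. The interaction is at most $C\|x\|^p$ in absolute value, and $\ell=\deg\nu>p$. So the cost is bounded below, and an upper bound on it bounds $A$ and $\int\langle|y|^\ell\rangle\de t$.

Replace $y$ by $\chi_M(y)$. This preserves causality and stability, and does not increase $A$. It changes $x$ by at most $CM^{1-\ell/2}$ in the time-integrated $L^2$ norm, so it changes the interaction by $o_M(1)$.

The polynomials $\nu$ and $\phi$ are nondecreasing in $|x|$ on each half-line, outside a compact set. For large $M$ they therefore do not increase for agents with $\sigma\sup_t|B_i|\le M/2$. For the other agents they increase by at most a fixed polynomial in $\sup_t|B_i|$, which contributes $o_M(1)$ by the moment bounds. Up to an error $o_M(1)$ we may thus assume $|y|\le M$, both at finite $N$ and for the effective agent.

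Now $|x_i|\le M+\sigma\sup_t|B_i|$, also after discretization. The states are delocalized, and $\nu(x)$, $\phi(x)$ and $xh$ are uniformly integrable. The cost is locally Lipschitz in $L^2$, with constants depending on $M$. The two arguments of the previous subsection apply. In the upper bound we clip the partial sums of $\delta V^k$ at $M$, which is a Lipschitz operation. Letting $M\to\infty$ last proves (i) and (ii).

For (iii), the norm of the matrix $(J_{ij})$ tends to $2|J|$. With probability tending to one it is below $\inf\nu''$ and $\|G\|\le C$. On this event the noise average $\E_B\,\CC_N$ is a $1$-strongly convex function of the adapted control. Let $u_G$ be its minimizer. Comparison with $u=0$ gives $\E_B\int\|x\|^2\de t\le C$. Adding the strong convexity inequalities for two such tensors $G$ and $\tilde G$, we get
\beq
\E_B\int_0^T\|u_G-u_{\tilde G}\|^2\de t\le C\|G-\tilde G\| .
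\eeq
Hence $u_G$, extended by zero outside the event, is stable. Its mean cost differs from the optimum by $o(1)$, since both conditional costs are bounded by a polynomial in $\|G\|$. Parts (i) and (ii) now give (iii), and Theorem~\ref{th:cost} is proved. For the example $\nu=x^2/2+x^4/24$, $\phi=(x-1)^2/2$ of \cite{U}, part (iii) covers $|J|<1/2$ and every horizon.

\section{Conclusions and Perspectives}

For stable rules with delocalized outputs, a large Gaussian tensor acts as the deterministic form $\sG$ of Eq.~\eqref{Ginf}. Under (A) or (B), the best stable control of $N$ agents is found by solving the same control problem for one agent, with $\sG$ in place of $G$.

The form $\sG$ retains the algorithmic threshold and not the ground state, as a short computation shows. Let $\|x\|=1$, $\xi(q)=q^p$, $q_n=\|\E[x|\AAA_n]\|^2$ and $q_{-1}=0$. The conditional expectation of $\sum_a\sz_a(x,\dots,x)$ given $\AAA_{n+1}$ has variance $\xi'(q_n)$. Expanding in martingale increments,
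\beq
\sG(x,\dots,x)\le\sum_{n\ge0}\sqrt{(q_{n+1}-q_n)\big(\xi'(q_n)-\xi'(q_{n-1})\big)}\le\int_0^1\sqrt{\xi''(q)}\,\de q=2\sqrt{\frac{p-1}p}\,.
\eeq
The second step uses $2\sqrt{\alpha\alpha'}\le c\alpha+\alpha'/c$ with $c=\sqrt{\xi''(q_n)}$, and the monotonicity of $\xi''$. For delocalized outputs this recovers the threshold of \cite{HS,HS2,Se}, which is below the maximal energy for $p\ge3$. One should therefore not expect $r_*$ to be the unrestricted optimum in general. We have proved equality only in the convex regime, and we have not compared $r_*$ with the replica symmetric expression of \cite{U}.

Our lower bound concerns stable controllers, not all algorithms that run in polynomial time. The proof gives no rate and does not reach degrees that grow with $N$. We have also not solved the effective problem \eqref{rstar} in closed form. A numerical solution would give the least effort with which a stable controller can steer a chaotic network.

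Finally, our controller sees all the past noise. If it saw only part of a disordered system, it would face an inference problem as well. The same would happen to a player who does not know the seed of an opponent. The effective agent for partial observations and for games remains to be found.

\end{document}
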